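# Unbiased estimation of firing rate from instantaneous interspike intervals with refractoriness: finite-sample efficiency bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing rate of a stationary neuron can be estimated from the interspike intervals that cover a fixed time in $n$ independent trials. Kostal and Kovacova (2025) gave unbiased estimators, with exact errors, for Poisson and gamma firing, but left the refractory case without an error analysis. We extend their result to gamma firing with known shape $\kappa$ and any known refractory period. For all $n\ge\max(2,1/\kappa)$ we bound the error of a closed-form unbiased estimator, and their formula is the equality case of the bound. For the refractory Poisson neuron, at most one trial is lost relative to the Cramér–Rao bound, at every firing rate. For any known log-concave recovery function the loss is at most an absolute constant. Finally, for a Poisson neuron with rate $\lambda$ and unknown refractory period $\tau$, we show that unbiased estimation from these intervals alone can be asymptotically efficient exactly when $n\lambda^2\tau^2\to\infty$.

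## 1. Introduction

The firing rate is the most common summary of neuronal activity. It is usually obtained by counting or smoothing spikes, which requires choosing a time scale. An alternative is to let the interspike intervals (ISIs) set the scale. The ISI that covers a fixed time, called the *instantaneous ISI*, is length-biased, and the mean of its reciprocal is exactly the firing rate (Cox, 1969; Kostal et al., 2018).

Kostal and Kovacova (2025), hereafter KK, turned this observation into an estimation method. Averaging the reciprocals is inefficient, and for Poisson firing it has infinite variance. For Poisson and gamma firing of known shape, KK derived unbiased estimators whose mean square error (MSE) is close to the Cramér–Rao bound already for a moderate number of trials. Real neurons, however, are refractory. For the refractory Poisson neuron, KK obtained the maximum-likelihood (ML) estimator and recommended it for practice, but gave neither its distribution, nor its bias, nor its MSE.

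General theory fills only part of this gap. In exponential families the best unbiased estimator is obtained by conditioning, and its variance has a series expansion (Abbey and David, 1970). Under mild conditions it is asymptotically efficient at each fixed parameter value (Portnoy, 1977). These results do not say how many trials are needed, or whether that number stays bounded as the rate and the refractoriness vary. The distributions that arise here are of the Lindley type (Zakerzadeh and Dolati, 2009). For related families, Maiti et al. (2026) recently derived best unbiased estimators and reported that their exact variances appear intractable.

Our goal is to give guarantees that hold at finite $n$ and for all firing rates. We obtain:

i) a bound for gamma firing with known shape $\kappa$ and known refractory period, valid for $n\ge\max(2,1/\kappa)$, which is an equality exactly in the case solved by KK (Theorem 1);

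ii) a single bound for all known log-concave recovery functions, which covers relative refractoriness (Theorem 2);

iii) for the Poisson neuron with unknown refractory period, the best unbiased estimator, its efficiency threshold, and a version calibrated on ordinary ISIs (Theorems 3 and 4).

Section 2 introduces the models and the measure of efficiency. Section 3 contains the estimators, Eqs. (10), (20) and (25), and all proofs. Section 4 discusses their scope.

## 2. Methods

### 2.1. Instantaneous interspike intervals

Consider a stationary spike train whose ISI $Y$ has probability density function (pdf) $f$. The firing rate is $\lambda=1/E(Y)$ and the coefficient of variation is $C_V=\lambda\sqrt{\operatorname{Var}Y}$. The ISI $Z$ covering a fixed time has pdf $\lambda zf(z)$ (Kostal et al., 2018). Hence

$$E(1/Z)=\lambda,\qquad \operatorname{Cov}(1/Z,Z)=1-\lambda E(Z)=-C_V^2. \tag{1}$$

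The data are independent copies $Z_1,\dots,Z_n$, one per trial, and $S_n=\sum_iZ_i$.

### 2.2. ISI models

We consider pdfs of the form

$$f(y)\propto g(y)e^{-\beta y},\qquad y>0. \tag{2}$$

We call $g\ge0$ the *recovery function*. The unknown parameter $\beta$ sets the firing rate and ranges over the interior of the set on which Eq. (2) is integrable.

The *gamma neuron with refractory period* $\tau\ge0$ and shape $\kappa>0$ has $g(y)=(y-\tau)^{\kappa-1}$ for $y>\tau$, and $g(y)=0$ otherwise. For this model

$$\lambda=\frac1{\tau+\kappa/\beta},\qquad \rho:=\lambda\tau\in[0,1). \tag{3}$$

It includes the three models for which KK derived ML estimators: Poisson ($\kappa=1$, $\tau=0$), gamma ($\tau=0$, $\kappa=C_V^{-2}$) and refractory Poisson ($\kappa=1$).

Gradual recovery is described by other choices of $g$, such as $1-e^{-(y-\tau)/s}$ for $y>\tau$, a linear ramp to a plateau, or a logistic function. All of these are log-concave.

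### 2.3. Cramér–Rao bound and deficiency

Under Eq. (2), the law of $Z$ is an exponential family, and $d\lambda/d\beta=C_V^2$ by Eq. (1). The Fisher information about $\lambda$ is therefore

$$J=\operatorname{Var}(Z)/C_V^4. \tag{4}$$

For the refractory gamma neuron, $Z-\tau$ is a mixture of gamma variables with rate $\beta$, shapes $\kappa$ and $\kappa+1$, and weights $\rho$ and $1-\rho$. Thus $\operatorname{Var}Z=(\kappa+1-\rho^2)/\beta^2$, and

$$J=\frac{\kappa+1-\rho^2}{\lambda^2(1-\rho)^2}. \tag{5}$$

In the spirit of Hodges and Lehmann (1970), we describe an unbiased estimator by its *deficiency* $d_n$, defined by

$$\mathrm{MSE}=\frac1{(n-d_n)J}. \tag{6}$$

This is the number of trials lost relative to the Cramér–Rao bound $1/(nJ)$. The main result of KK, their Eqs. (49)–(51), states that for $\tau=0$ and $n\ge2$ the estimator

$$\frac{n(\kappa+1)-1}{\kappa S_n}\quad\text{is unbiased, with}\quad d_n=\frac2{\kappa+1}. \tag{7}$$

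### 2.4. Log-concave distributions

Let $X$ have a log-concave pdf with variance $\sigma^2$. We use two published inequalities:

$$\operatorname{Var}h(X)\le12\sigma^2E[h'(X)^2],\qquad E(X-EX)^3\le2\sigma^3. \tag{8}$$

The first holds for every Lipschitz function $h$ (Bobkov, 1999). The second is due to Bubeck and Eldan (2015). We also use the standard fact that products and convolutions of log-concave functions are log-concave.

## 3. Results

### 3.1. Best unbiased estimation for a known recovery function

The sum $S_n$ is complete and sufficient for $\beta$. By Eq. (1) and the Lehmann–Scheffé theorem (Lehmann and Casella, 1998), the unbiased estimator of smallest variance is

$$\hat\lambda_n=E(1/Z_1\mid S_n)=\frac{(g*g_1^{*(n-1)})(S_n)}{g_1^{*n}(S_n)},\qquad g_1(y)=yg(y), \tag{9}$$

where $*$ denotes convolution. Since $\operatorname{Cov}(\hat\lambda_n,S_n)=-C_V^2$, the Cauchy–Schwarz inequality and Eq. (4) give $d_n\ge0$. This construction is classical. Our task is to bound $d_n$ from above.

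### 3.2. Gamma neuron with a refractory period

#### 3.2.1. The estimator and its error

For $0\le j\le n$, put

$$A_{n,j}(x;\tau)=\sum_{k=0}^{n-j}\binom{n-j}k\frac{\tau^{n-j-k}\kappa^kx^{n\kappa+k-1}}{\Gamma(n\kappa+k)},\qquad R_{n,j}=\frac{A_{n,j}}{A_{n,0}}.$$

The Laplace transform of $A_{n,j}$ is $s^{-n\kappa}(\tau+\kappa/s)^{n-j}$. It follows that $T=S_n-n\tau$ has pdf $(\lambda\beta^\kappa)^nA_{n,0}(x;\tau)e^{-\beta x}$, and that $E[R_{n,j}(T;\tau)]=\lambda^j$. In particular,

$$\hat\lambda_n=R_{n,1}(S_n-n\tau;\tau). \tag{10}$$

After cancelling $x^{n\kappa-1}$, this is a ratio of two polynomials. For $\tau=0$ it reduces to Eq. (7).

**Theorem 1.** *Let $\kappa>0$ and $\tau\ge0$ be known, and let $n\ge\max(2,1/\kappa)$. At every firing rate, the estimator (10) is unbiased and*

$$0\le d_n\le\frac{2}{\kappa+1-\rho^2}. \tag{11}$$

*If $\kappa\ge1/2$, the numerator $2$ can be replaced by $2-\rho^2$. Each upper bound is attained if and only if $\tau=0$.*

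For $\kappa\ge1$ the second bound gives $d_n\le2/(\kappa+1)$, so refractoriness never increases the loss in Eq. (7). For the refractory Poisson neuron and every $n\ge2$ it gives

$$\frac{\lambda^2(1-\rho)^2}{n(2-\rho^2)}\le\mathrm{MSE}(\hat\lambda_n)\le\frac{\lambda^2(1-\rho)^2}{(n-1)(2-\rho^2)}. \tag{12}$$

#### 3.2.2. Proof of Theorem 1

The case $\tau=0$ is Eq. (7), so let $\tau>0$. Define

$$r=\tau R_{n,1}(x;\tau),\qquad c=r^2-\tau^2R_{n,2}(x;\tau).$$

When evaluated at $x=T$, these satisfy

$$E(r)=\rho,\qquad E(c)=\operatorname{Var}(r)=\tau^2\,\mathrm{MSE}(\hat\lambda_n). \tag{13}$$

We bound $c$ pointwise by a function of $r$ and then average. The pointwise bound comes from a comparison argument for a differential equation. This technique is known from the study of Bessel function ratios (e.g., Segura, 2011).

*Step 1: a differential equation.* Put $w=\kappa x/\tau$. Let $K$ take the values $k=0,\dots,n$ with probabilities $\pi_k\propto\binom nkw^k/\Gamma(n\kappa+k)$. The definition of $A_{n,j}$ gives

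$$E(n-K)=nr,\qquad E[(n-K)(n-K-1)]=n(n-1)(r^2-c).$$

Equivalently, $E(K)=n(1-r)$ and $E[K(K-1)]=n(n-1)[(1-r)^2-c]$. Since $w\,dE(K)/dw=\operatorname{Var}K$,

$$-w\frac{dr}{dw}=r(1-r)-(n-1)c>0. \tag{14}$$

Thus $r$ decreases from $1$ to $0$ as $w$ runs over $(0,\infty)$, and we may use $r$ as the independent variable.

Write $\delta=c/(1-r)$ and $P=n\kappa+(n-1)(1-r)$. Summing the relation $k(n\kappa+k-1)\pi_k=w(n-k+1)\pi_{k-1}$ over $k$ yields

$$wr=(1-r)\,[P-(n-1)\delta]. \tag{15}$$

Differentiate the logarithm of Eq. (15) with respect to $r$ and use Eq. (14). The result is

$$(1+\delta')\,r(1-r)\,[r-(n-1)\delta]=\delta\,[P-(n-1)\delta]. \tag{16}$$

As $w\to0$, we have $1-r\sim w/(n\kappa)$ and $(1-r)^2-c\sim w^2/[n\kappa(n\kappa+1)]$. Hence

$$\frac{\delta}{1-r}\to\frac1{n\kappa+1}\qquad\text{as }r\uparrow1. \tag{17}$$

*Step 2: a pointwise bound.* Take $\epsilon=1$ to prove Eq. (11), and $\epsilon=0$ to prove the refinement for $\kappa\ge1/2$. For $0<r<1$, define

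$$D=n(\kappa+1)-1-2r-(n-3+\epsilon)r^2,$$

$$H=(n-1)r(1-r),\qquad Q=D-H,\qquad a=-\frac{D'}{2D}.$$

Direct expansion gives

$$Q=n\kappa-1+(1-\epsilon)r^2+n(1-r)^2+H=P-2r(1-r)-\epsilon r^2,$$

$$(1-r)aD=(1-r)^2+H-(1-\epsilon)r(1-r).$$

Since $n\kappa\ge1$ and $n\ge2$, we have $D=Q+H\ge2(1-r)^2+2H$. Therefore

$$0<Q<D,\qquad 0\le(1-r)a\le\tfrac12. \tag{18}$$

We claim that $\delta<\delta_0:=r^2(1-r)/D$ on $(0,1)$. This holds near $r=1$, by Eq. (17) and $D(1)=n\kappa-\epsilon<n\kappa+1$. If the claim fails, there is a largest $r<1$ at which $\delta=\delta_0$, and at that point $\delta'\le\delta_0'$.

At that point Eq. (16) reads $Q(1+\delta')=P-(n-1)\delta_0$. Also $\delta_0'=(2r-3r^2)/D+2a\delta_0$. Combining the two,

$$\frac{DQ}{r^2}(\delta'-\delta_0')=\epsilon D+(n-1)(1-r)^2-H+Q\,[1-2(1-r)a].$$

For $\epsilon=1$, the right side is positive by Eq. (18) and $D>H$. For $\epsilon=0$, replacing $aQ$ by the larger $aD$ shows that it is at least

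$$n\kappa+2(n-2)(1-r)^2-2H.$$

This is positive because $2H\le(n-1)/2<n\kappa$. In both cases $\delta'>\delta_0'$, a contradiction. We conclude that

$$c\le G(r)^2,\qquad G(r)=\frac{r(1-r)}{\sqrt{D(r)}}. \tag{19}$$

*Step 3: averaging.* The function $G$ is concave on $(0,1)$. To see this, put $b=-D''/(2D)$, so that $rb=a-1/D<a$. By Eq. (18),

$$\sqrt D\,G''=-2+2(1-2r)a+r(1-r)(3a^2+b)\le-2+a\left(3-\tfrac72r\right)\le-\tfrac12.$$

Jensen's inequality now gives $E[G(r)]\le G(\rho)$. Since $G$ is concave and nonnegative, every chord through $\rho$ has slope between $-G(\rho)/(1-\rho)$ and $G(\rho)/\rho$. Hence

$$[G(r)-G(\rho)]^2\le\frac{\max(\rho,1-\rho)^2}{D(\rho)}(r-\rho)^2.$$

Write $v=\operatorname{Var}(r)$, which is positive. By Eqs. (13) and (19),

$$v\le E[G(r)^2]\le G(\rho)^2+E[G(r)-G(\rho)]^2\le\frac{\rho^2(1-\rho)^2+\max(\rho,1-\rho)^2\,v}{D(\rho)}.$$

As $0<\rho<1$, it follows that

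$$\frac{\rho^2(1-\rho)^2}{v}>D(\rho)-\rho^2-(1-\rho)^2=n(\kappa+1-\rho^2)-2+(1-\epsilon)\rho^2.$$

By Eqs. (5), (6) and (13), the left side equals $(n-d_n)(\kappa+1-\rho^2)$. Both bounds follow, with strict inequality. ∎

#### 3.2.3. Comparison with maximum likelihood

Let $\kappa=1$, $\tau>0$ and $n\ge2$. The ML estimator, Eq. (55) of KK, is the solution $\ell\in(0,1/\tau)$ of $x_\ell=T$, where

$$x_\ell=n(1-\ell\tau)(2-\ell\tau)/\ell$$

is decreasing in $\ell$. The mixture representation of Section 2.3 then gives its exact distribution,

$$\Pr(\hat\lambda_{\rm ML}\le\ell)=\sum_{k=0}^n\binom nk(1-\rho)^k\rho^{n-k}\,\frac{\Gamma(n+k,\beta x_\ell)}{\Gamma(n+k)},$$

where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

Its bias is always positive. Indeed, $\delta>0$ near $r=1$, and Eq. (16) forces $\delta'=-1$ at any zero of $\delta$. There can thus be no largest zero, so $\delta>0$ throughout. Eq. (15) then gives $wr<n(1-r)(2-r)$. This means $T<x_{\hat\lambda_n}$, so $\hat\lambda_{\rm ML}>\hat\lambda_n$ for every sample.

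### 3.3. Arbitrary log-concave recovery

A bounded loss does not depend on the algebraic form of the gamma model.

**Theorem 2.** *There is an absolute constant $C$ such that the estimator (9) has $0\le d_n\le C$ for every known log-concave recovery function, every firing rate and every $n\ge2$. One may take $C=2047$.*

No assumption is made on $\operatorname{Var}(1/Z)$, which can be infinite. We first bound the error for two trials. We then show that conditioning on a long sum removes the nonlinear part of that error.

The second step is related to the projection inequalities of Johnson and Barron (2004). It uses Stein kernels, bounded as in Courtade et al. (2019).

**Lemma.** *Let $X_1,\dots,X_k$ be independent with a common log-concave pdf $q$, and let $S=\sum_iX_i$. If $\varphi\in L^2(q)$ is orthogonal to $1$ and $x$, then*

$$E\big[E(\varphi(X_1)\mid S)^2\big]\le93\,\|\varphi\|^2/k^2.$$

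*Proof.* Let $m$ and $\sigma^2$ be the mean and variance of $q$. For a centered $\chi\in L^2(q)$, put $\omega_\chi(x)=q(x)^{-1}\int_x^\infty\chi q$. Fubini's theorem gives $E(\chi h)=E(\omega_\chi h')$ for Lipschitz $h$. By Eq. (8), $|E(\omega_\chi h')|\le\sqrt{12}\,\sigma\|\chi\|\|h'\|$, so by duality $\|\omega_\chi\|\le\sqrt{12}\,\sigma\|\chi\|$.

Let $\omega=\omega_{x-m}$. Taking $h(x)=x$ shows that $E(\omega)=\sigma^2$ and $E(\omega_\varphi)=0$. In particular $\operatorname{Var}\omega\le11\sigma^4$. For smooth, compactly supported $h$,

$$E[\varphi(X_1)\omega(X_2)h(S)]=E[\omega_\varphi(X_1)\omega(X_2)h'(S)]=E[\omega_\varphi(X_1)(X_2-m)h(S)].$$

Hence, for $k\ge2$, $E(\varphi(X_1)\mid S)=E(u(X_1,X_2)\mid S)$, where

$$u(x,x')=\sigma^{-2}\left[\omega_\varphi(x)(x'-m)-\varphi(x)(\omega(x')-\sigma^2)\right].$$

The function $u$ is centered in each argument, and $\|u\|^2\le(\sqrt{12}+\sqrt{11})^2\|\varphi\|^2\le46\|\varphi\|^2$.

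By symmetry, we may replace $u(X_1,X_2)$ by the average of $u(X_i,X_j)$ over all $i\ne j$. Terms belonging to different unordered pairs are orthogonal. The average therefore has second moment at most $92\|\varphi\|^2/[k(k-1)]$, which proves the claim for $k\ge93$. For $k<93$, averaging the $\varphi(X_i)$ gives the sufficient bound $\|\varphi\|^2/k$. ∎

*Proof of Theorem 2.* Let $Y_1,Y_2$ be independent ordinary ISIs, and put

$$\xi(s)=s^{-2}E[(Y_1-Y_2)^2\mid Y_1+Y_2=s].$$

Given the sum $s$, the difference has an even log-concave pdf on $[-s,s]$. Its second moment is at most that of the uniform distribution, so $\xi\le1/3$.

The law of $(Z_1,Z_2)$ has density $\lambda^2y_1y_2$ with respect to that of $(Y_1,Y_2)$. Also $E(Y_1Y_2\mid Y_1+Y_2=s)=s^2(1-\xi(s))/4$. It follows that

$$\hat\lambda_2=\frac2{S_2(1-\xi(S_2))},\qquad \operatorname{Var}\hat\lambda_2=\lambda^2E\frac{\xi(Y_1+Y_2)}{1-\xi(Y_1+Y_2)}\le\frac32\lambda^2E\frac{(Y_1-Y_2)^2}{(Y_1+Y_2)^2}.$$

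Apply the Cauchy–Schwarz inequality to $Y_1-Y_2=Y_2(\lambda Y_1-1)-Y_1(\lambda Y_2-1)$. It bounds the last ratio by $(\lambda Y_1-1)^2+(\lambda Y_2-1)^2$. Thus $\operatorname{Var}\hat\lambda_2\le3\lambda^2C_V^2$.

Next, Eq. (8) gives

$$\operatorname{Var}Z=(1-C_V^2)\operatorname{Var}Y+\lambda E(Y-EY)^3\le(1+2C_V-C_V^2)\operatorname{Var}Y\le2\operatorname{Var}Y.$$

By Eq. (4), $1/J\ge\lambda^2C_V^2/2$. Therefore $\operatorname{Var}\hat\lambda_2\le6/J$.

Now let $k=\lfloor n/2\rfloor$ and $X_i=Z_{2i-1}+Z_{2i}$. These variables have a log-concave pdf. By Eq. (1), the linear regression of $\hat\lambda_2$ on $X_1$ has variance $1/(2J)$. Its residual $\varphi(X_1)$ therefore satisfies $\|\varphi\|^2\le11/(2J)$.

We have $\hat\lambda_{2k}=E(\hat\lambda_2\mid S_{2k})$ and $\hat\lambda_n=E(\hat\lambda_{2k}\mid S_n)$. The linear part and the residual remain orthogonal after conditioning on $S_{2k}$, so the Lemma gives

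$$J\operatorname{Var}\hat\lambda_n\le J\operatorname{Var}\hat\lambda_{2k}\le\frac1{2k}+\frac{2046}{(2k)^2}.$$

Hence $n-d_n\ge(2k)^2/(2k+2046)\ge2k-2046\ge n-2047$. ∎

### 3.4. Poisson neuron with an unknown refractory period

In this section $\kappa=1$, and both $\beta$ and $\tau$ are unknown. We keep $J$ for the information (5) with $\tau$ known. For $m\ge\tau$, write

$$\lambda_m=\frac1{m+1/\beta},\qquad\rho_m=m\lambda_m,\qquad V_m=\frac{\beta^2(1-\rho_m)^4}{2-\rho_m^2}.$$

These are the values of $\lambda$, $\rho$ and $1/J$ for a neuron with refractory period $m$. The function $V_m$ is decreasing. Given $Z>m$, the variable $Z$ follows the same model with $\tau$ replaced by $m$.

#### 3.4.1. Estimation from instantaneous ISIs alone

Let $M=\min_iZ_i$. Following the classical treatment of truncation parameters (Tate, 1959), define

$$\tilde\lambda_n=\frac1{nM}+\frac{n-1}n\,R_{n-1,1}(S_n-nM;M). \tag{20}$$

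**Theorem 3.** *For $n\ge3$, the estimator (20) has the smallest variance among estimators unbiased for all $\beta>0$ and $\tau\ge0$. Its MSE is infinite if $\tau=0$. If $\tau>0$, then*

$$\frac1n\le J\,\mathrm{MSE}(\tilde\lambda_n)\le\frac1{n-1}+\frac2{n^2\rho^2}. \tag{21}$$

*Moreover, as $n\to\infty$, uniformly over all $\beta>0$ and $\tau>0$,*

$$nJ\,\mathrm{MSE}(\tilde\lambda_n)=(1+o(1))\left(1+\int_0^\infty\frac{e^{-u}\,du}{u+n\rho^2/2}\right). \tag{22}$$

Thus, along any sequence of parameters, unbiased estimation can be asymptotically efficient if and only if $n\lambda^2\tau^2\to\infty$.

*Proof.* Given $M$, the other $n-1$ observations are independent and follow the model with refractory period $M$. Hence Eq. (20) is the conditional expectation of $n^{-1}\sum_i1/Z_i$ given the sufficient statistic $(M,S_n-nM)$. In particular it is unbiased.

This statistic has pdf proportional to $mA_{n-1,0}(x;m)e^{-\beta(nm+x)}$ on $m>\tau$, $x>0$. Suppose that $\phi(m,x)$ has mean zero for all parameters. Differentiating in $\tau$ shows that, for almost every $m$, the Laplace transform of $\phi(m,\cdot)A_{n-1,0}(\cdot;m)$ vanishes at every rational $\beta>0$. So $\phi=0$ almost everywhere. The statistic is therefore complete, which proves the minimum-variance property.

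Put

$$\Delta(m)=\frac1n\left(\frac1m-\lambda_m\right)=\frac{\beta(1-\rho_m)^2}{n\rho_m},$$

so that $E(\tilde\lambda_n\mid M)=\lambda_M+\Delta(M)$. The hazard rate of $M$ is $h(m)=n\beta\rho_m$, and $h\Delta=\lambda_m^2=-d\lambda_m/dm$. With $\bar F(m)=\Pr(M>m)$, this gives

$$\frac d{dm}\left[(\lambda_m-\lambda)^2\bar F\right]=\left[\Delta^2-(\lambda_m+\Delta-\lambda)^2\right]h\bar F.$$

Integrating over $(\tau,\infty)$ shows that $E(\tilde\lambda_n\mid M)$ has variance $E[\Delta(M)^2]$. Applying Eq. (12) conditionally on $M$, we obtain

$$\mathrm{MSE}(\tilde\lambda_n)=E[\Delta(M)^2]+\theta\left(\frac{n-1}n\right)^2E(V_M),\qquad\frac1{n-1}\le\theta\le\frac1{n-2}. \tag{23}$$

If $\tau=0$, the pdf of $M$ is of order $m$ near zero, so the first term diverges.

If $\tau>0$, use $\Delta(M)\le\Delta(\tau)$, $V_M\le1/J$ and $(n-1)^3\le n^2(n-2)$ to get the upper bound in Eq. (21). The lower bound holds because $\tilde\lambda_n$ is also unbiased when $\tau$ is known.

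For Eq. (22), put $\nu=n\rho^2/2$. By passing to subsequences, it suffices to treat parameter sequences on which $\nu$ tends to infinity or stays bounded. The first case follows from Eq. (21).

In the second case $\rho\to0$. The variable

$$U=\int_\tau^Mh(m)\,dm=n\int_\rho^{\rho_M}\frac{s\,ds}{(1-s)^2}$$

is standard exponential. Bounding the denominator of the integrand gives

$$(1-\rho_M)^2(\nu+U)\le n\rho_M^2/2\le\nu+U.$$

Since $nJ\Delta(M)^2=(2-\rho^2)(1-\rho_M)^4/[n\rho_M^2(1-\rho)^4]$, it follows that

$$\frac{(1-\rho^2/2)(1-\rho_M)^4}{\nu+U}\le nJ\Delta(M)^2\le\frac{(1-\rho)^{-4}}{\nu+U}. \tag{24}$$

On the event $U\le\log n$, we have $\rho_M\to0$ uniformly. The complementary event contributes $o(1)$ to $E[1/(\nu+U)]$, and this expectation is bounded away from zero. Hence $nJ\,E[\Delta(M)^2]=(1+o(1))E[1/(\nu+U)]$. Finally, $J\,E(V_M)\to1$ by bounded convergence. Substituting into Eq. (23) proves Eq. (22). ∎

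#### 3.4.2. Calibration by ordinary ISIs

Length bias hides the short intervals that reveal $\tau$. KK estimate $\tau$ by the shortest ISI in the whole record, and a similar idea can be made exactly unbiased.

Suppose that $Y_1,\dots,Y_k$, with $k\ge2$, are independent ordinary ISIs, also independent of the $Z_i$. They follow the refractory Poisson model with the same $\tau$ and any unknown parameter $\beta'$. Put $M'=\min_jY_j$ and $B=\sum_j(Y_j-M')/[k(k-1)]$, and define

$$\lambda_n^*=\begin{cases}R_{n,1}(S_n-nM';M')+B\,R_{n,2}(S_n-nM';M'),&M'<M,\\[2pt] R_{n-1,1}(S_n-nM;M),&M'\ge M.\end{cases} \tag{25}$$

**Theorem 4.** *For $n\ge4$, $k\ge2$, all $\beta,\beta'>0$ and all $\tau\ge0$, the estimator (25) is unbiased, and*

$$\sqrt{\mathrm{MSE}(\lambda_n^*)}\le\frac1{\sqrt{(n-2)J}}+\frac{4\lambda^2}{k\beta'}.$$

*Proof.* Put $\eta=k\beta'$ and $L=\min(M,M')$. The variable $M'-\tau$ is exponential with rate $\eta$. It is independent of $k(k-1)B$, which is gamma with shape $k-1$ and rate $\beta'$. So $E(B)=1/\eta$ and $E(B^2)\le2/\eta^2$.

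Write $\lambda_n^*=W_1+W_2$, where $W_2$ is the term containing $B$, taken as zero if $M'\ge M$. Condition on $L$ and on which case occurs. Then $W_1$ has mean $\lambda_L$ and, by Eq. (12), variance at most $1/[(n-2)J]$.

On the event $M'<M$, the variable $L$ has sub-probability density $\eta\Pr(L>m)$. Therefore

$$E(W_2)=\int_\tau^\infty\lambda_m^2\Pr(L>m)\,dm=\lambda-E(\lambda_L),$$

which proves unbiasedness.

Next, $|\lambda_L-\lambda|\le\lambda^2(M'-\tau)$, which has $L^2$ norm $\sqrt2\lambda^2/\eta$.

For refractory period $m$, completeness shows that $R_{n,2}$ is the conditional expectation of a product of two independent copies of $\hat\lambda_2$. By Eq. (12), each copy has second moment at most $3\lambda_m^2/2$. Hence $\|W_2\|\le\frac32\sqrt2\lambda^2/\eta$. The triangle inequality and $\frac52\sqrt2<4$ complete the proof. ∎

## 4. Discussion and conclusions

The near-optimality found by KK for gamma firing survives refractoriness, although the simple formula for the error is replaced by an inequality. We close with five observations.

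i) For the Poisson neuron with known refractory period, Eq. (10) removes the positive bias of the ML estimator and has efficiency at least $(n-1)/n$. With 15 trials this exceeds 93% at every firing rate. We do not claim that its MSE is smaller than that of every biased estimator.

ii) Theorem 2 shows that the number of trials needed for a given efficiency is bounded over all log-concave recovery functions. Its constant is not optimized. The Poisson neuron shows that the best constant is at least one, and we have not determined it.

iii) An unknown refractory period costs nothing asymptotically at fixed $\tau>0$, but Eq. (22) shows that this regime requires $n\gg(\lambda\tau)^{-2}$. For $\lambda=30$ Hz and $\tau=3$ ms, $(\lambda\tau)^{-2}$ is about 120. Calibration avoids the difficulty: at fixed rates, $k\gg\sqrt n$ ordinary ISIs give asymptotic efficiency even when $\tau=0$.

iv) The estimators (10), (20) and (25) are ratios of sums with $O(n)$ terms. They involve no bandwidth and no numerical optimization.

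v) Theorems 1 and 2 assume a known recovery function, just as Eq. (7) assumes a known shape. Theorem 1 does not cover $n<1/\kappa$. For time-dependent rates, our results apply only when the ISI covering the observation time has the length-biased law of Section 2.1.
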